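\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nsw}{\operatorname{NSW}}
\newcommand{\pf}{\operatorname{PF}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Sbar}{\overline{S}}
\newcommand{\pbar}{\overline{p}}
\newcommand{\ptil}{\widetilde{p}}
\newcommand{\phat}{\widehat{p}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}\allowdisplaybreaks

\title{Fair Multi-Agent Bandits with Anonymous Feedback:\\ A Sharp Threshold for the Nash Social Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}
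\maketitle

\begin{abstract}
In the multi-agent bandit problem of Hossain, Micha, and Shah, each of $K$ arms gives independent bounded rewards to $N$ agents, and the aim is to learn the distribution over arms with the highest Nash social welfare. Known algorithms track every agent for all $T$ rounds. We let the agents report under pseudonyms that are redrawn every $m$ rounds, and determine exactly how large $m$ must be. If $m\le\log_2N$ and $K>m$, every algorithm has linear worst-case regret. If $m>\log_2N$, a computationally inefficient algorithm has regret $(2N)^{O(N)}K\sqrt{T\log T}$.

We also determine how much fairness survives when $m$ is fixed and $N$ and $K$ are arbitrary. Proportional fairness, the first-order condition of the Nash social welfare, can be guaranteed in the long run with an additive slack $\eps$ in the utilities if and only if $\eps\ge\eps_m$. Here $\eps_m=\tan^2\frac{\pi}{2m+4}$ for even $m$, with a similar formula for odd $m$. An efficient algorithm attains this slack at a rate that does not depend on $N$.
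\end{abstract}

\section{Introduction}
In the stochastic multi-armed bandit problem, a principal repeatedly chooses one of $K$ arms and learns their quality from the rewards she observes. Hossain, Micha, and Shah~\cite{HMS21} extended the problem to public decisions. In their model, pulling arm $j$ gives each of $N$ agents a reward, whose mean $\mu^*_{i,j}$ depends on the agent $i$. Maximizing the total reward can leave a large minority with nothing. They therefore ask the principal to learn the distribution $p$ over the arms that maximizes the \emph{Nash social welfare} $\nsw(p,\mu^*)=\prod_i\sum_jp_j\mu^*_{i,j}$, and they show that her regret over $T$ rounds can be kept to roughly $\sqrt T$.

Their algorithms estimate every entry of $\mu^*$, so the principal must keep a permanent record of how each individual responded to each decision. But in their motivating applications, a company's policies and a conference's review process, feedback is usually anonymous. A utilitarian principal loses nothing from this, because she needs only the sum of the rewards. A fair principal must also find out whether two arms please the same people.

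For example, suppose that the agents form two equal groups. The first group likes $K-1$ of the arms, and the second likes only the remaining one. The fair distribution gives that arm probability $1/2$. Under a secret ballot, however, every pull of every arm returns the same result: half of the agents are pleased. The principal never finds the second group's arm and can guarantee it only probability $1/K$. She would find it if she could link two consecutive responses of the same agent, even without knowing who that agent is.

This leads to our question: \emph{for how long must a principal be able to follow an individual in order to learn a fair decision?} We divide time into \emph{sessions} of $m$ rounds and give the agents fresh random pseudonyms in every session. The case $m=1$ is the secret ballot, and $m\ge T$ is the original model.

\subsection{Our Results}
Our main result is that the answer is exactly $\lfloor\log_2N\rfloor+1$ rounds. As in~\cite{HMS21}, rewards lie in $[0,1]$ and are independent across agents. For fixed $N$ and $K>m$, Theorems~\ref{thm:main} and~\ref{thm:linear}, together with the usual $\Omega(\sqrt T)$ lower bound, show that the minimax regret is
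\[
\widetilde\Theta(\sqrt T)\quad\text{if }2^m>N,\qquad\qquad \Theta(T)\quad\text{if }2^m\le N,
\]
where the tilde hides logarithmic factors. With a thousand agents and more than ten arms, sessions of nine rounds force linear regret, while sessions of ten rounds give the same exponent of $T$ as permanent identities. The upper bound is $(2N)^{O(N)}K\sqrt{T\log T}$. Up to logarithms, it depends on $K$ and $T$ as the UCB bound of~\cite{HMS21} does. Its dependence on $N$ is much worse, and the algorithm is not computationally efficient.

The $\sqrt T$ rate does not come from estimating the agents' means. Under anonymity, two instances whose means differ by order $T^{-1/(2N)}$, under every relabeling of the agents, can be impossible to tell apart reliably. In fact, for every $N\ge2$ and every fixed $m$, the regret for the egalitarian welfare is $\Omega(T^{1-1/(2N)})$ (Proposition~\ref{prop:egal}). The Nash social welfare escapes this obstacle because of a stability lemma, which is the main technical step of the paper. Once $2^m>N$, the welfare and its derivatives are \emph{Lipschitz} functions of statistics that a single session estimates without bias (Lemma~\ref{lem:stable}).

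Our second result concerns populations that are too large for the session length. The optimal distribution is characterized by \emph{proportional fairness}: the average over agents of $u_i(q)/u_i(p)$ is at most $1$ for every alternative $q$, where $u_i$ denotes expected utility. We relax this by adding a slack $\eps$ to each denominator. The smallest slack that can be guaranteed in the long run for all $N$ and $K$ is exactly
\begin{equation}\label{eq:eps}
\eps_m=\frac{1-\cos\omega}{1+\cos\omega}\ \text{ for even }m,\qquad
\eps_m=\frac{1-\cos\omega}{2\cos\omega}\ \text{ for odd }m,\qquad\text{where }\omega=\frac{\pi}{m+2}
\end{equation}
(Theorems~\ref{thm:cheb} and~\ref{thm:slack}). Thus $\eps_1=1/2$, $\eps_2\approx0.172$, $\eps_{10}\approx0.017$, and $\eps_m\sim\pi^2/(4m^2)$. The algorithm attaining $\eps_m$ is efficient and reads the reports of only one pseudonym per session. Its cumulative violation is $2^{O(m)}\sqrt{KT\log(KT)}$, regardless of $N$. In the limit, its average policy is in the core up to an additive error of $\eps_m$, and the order $1/m^2$ is optimal for the core as well (Proposition~\ref{prop:core}).

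\subsection{Related Work}
With permanent identities, Jones, Nguyen, and Nguyen~\cite{JNN23} improved the bounds of~\cite{HMS21} to $\widetilde O(\sqrt{NKT}+NK)$ with an efficient algorithm and $\widetilde O(\sqrt{KT}+N^2K)$ with an inefficient one. Zhang, Deo-Campo Vuong, and Luo~\cite{ZVL24} showed that the optimal exponent of $T$ becomes $1-1/N$ if the product is replaced by the geometric mean. Recent variants consider procedural fairness~\cite{CBL26} and dueling feedback~\cite{AG26}. To our knowledge, all of this work attributes each observation to a known agent. Bandits with anonymous or shuffled feedback have been studied with total reward as the objective~\cite{EMS22,TKMS21}.

The closest information models come from social choice. Halpern et al.~\cite{HKPTW23} find representative committees by asking each voter about a few candidates. Halpern, Hossain, and Tucker-Foltz~\cite{HHT24} characterize the scoring rules that can be computed from such queries, using a parity construction of the kind we use in Theorem~\ref{thm:linear}. Ge et al.~\cite{GHKV26} recover moments of a population with linear utilities from a few comparisons per voter, and use them to approximate welfare objectives. These papers select one outcome and do not charge for the decisions made while learning.

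Several of our tools have well-known sources. It is known that a small set of vectors is determined by its exact projections on logarithmically many coordinates; this is the idea behind partial identification in population recovery~\cite{WY12}. What we need is a Lipschitz version with no separation assumption on the vectors. We obtain it by making quantitative a rank argument from polynomial identity testing~\cite{FS13}. The slow rate in Proposition~\ref{prop:egal} parallels the rates for finite mixtures~\cite{HK18}. Our first algorithm follows the reduction from decision making to online estimation~\cite{FR20,FKQR21}, with a logarithmic barrier as in~\cite{FGMZ20} and an exponential-weights analysis as in~\cite{Zha22}. Pairing a Chebyshev polynomial with a moment-matching lower bound is classical in approximate inclusion--exclusion~\cite{LN90} and in the estimation of functionals~\cite{WY19}. The use of smoothed Nash welfare to obtain an additively approximate core follows Fain, Munagala, and Shah~\cite{FMS18}.

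\section{Preliminaries}
Write $[n]=\{1,\dots,n\}$. There are $N\ge1$ agents, $K\ge2$ arms, and $T\ge2$ rounds. When arm $j$ is pulled, agent $i$ receives a reward in $[0,1]$ drawn from an unknown distribution with mean $\mu^*_{i,j}$. Draws are independent across agents and rounds. Logarithms are natural unless a base is shown.

\paragraph{Policies and welfare:} A policy is a point $p$ of the simplex $\Delta^K$. For $\mu\in[0,1]^{N\times K}$, let $u_i(p,\mu)=\sum_jp_j\mu_{i,j}$ and $\nsw(p,\mu)=\prod_iu_i(p,\mu)$. We abbreviate $u_i(p,\mu^*)$ to $u_i(p)$, and let $p^*$ maximize $\nsw(\cdot,\mu^*)$.

\paragraph{Sessions:} The rounds are grouped into consecutive sessions of length $m$. For each session, a hidden permutation of the agents is drawn uniformly and independently. In round $t$, the algorithm chooses a policy $p^t$ and an arm is drawn from it. The algorithm sees the arm and the $N$ rewards, listed in the order of the current permutation. It may randomize, and it may change its policy within a session. Our algorithms are given $T$.

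\paragraph{Regret:} As in~\cite{HMS21}, the regret is $R^T=\sum_{t=1}^T\big(\nsw(p^*,\mu^*)-\nsw(p^t,\mu^*)\big)$.

\paragraph{Proportional fairness:} For $\eps>0$, define
\[
\pf_\eps(p,q)=\frac1N\sum_{i=1}^N\frac{u_i(q)}{u_i(p)+\eps}.
\]
A policy $p$ is \emph{proportionally fair with slack $\eps$} if $\pf_\eps(p,q)\le1$ for all $q\in\Delta^K$. This has two consequences. First, $\prod_i(u_i(p)+\eps)\ge\nsw(p^*,\mu^*)$, by the AM--GM inequality. Second, $p$ is in the \emph{$\eps$-core}: there is no nonempty coalition $C$ and policy $q$ with $\frac{|C|}Nu_i(q)>u_i(p)+\eps$ for all $i\in C$. Indeed, the members of such a coalition alone would contribute more than $1$ to $\pf_\eps(p,q)$.

\paragraph{Violation:} The cumulative violation at slack $\eps$ is
\[
V^T_\eps=\max\Big\{0,\ \max_{q\in\Delta^K}\sum_{t=1}^T\big(\pf_\eps(p^t,q)-1\big)\Big\}.
\]
Let $\pbar=\frac1T\sum_tp^t$, so that $u_i(\pbar)$ is the average utility of agent $i$. By convexity, $\pf_\eps(\pbar,q)\le1+V_\eps^T/T$ for all $q$. Since utilities are at most $1$, it follows that $\pbar$ is proportionally fair with slack $\eps+(1+\eps)V^T_\eps/T$.

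\section{Barrier-Greedy}\label{sec:barrier}

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{$N$, $K$, $T$; sessions have length $m=\lfloor\log_2N\rfloor+1$}
$\lambda\gets\sqrt{(\log T)/T}$\;
$\rho\gets$ the uniform distribution on the grid $\mathcal G=\{0,\frac1{NT},\frac2{NT},\dots,1\}^{N\times K}$\;
\For{each session}{
Let $\Sbar_k(p)=\E_{\nu\sim\rho}[S_k(p,\nu)]$ for $k\in[N]$\;
$\ptil\gets\argmax_{p\in\Delta^K}\ \Sbar_N(p)+\lambda\sum_j\log p_j$ \tcp*{Exploitation}
$\phat\gets\argmax_{p\in\Delta^K}\ \sum_{k=1}^N\log\Sbar_k(p)+\frac1K\sum_j\log p_j$ \tcp*{Exploration}
$\theta\gets K\lambda/(\Sbar_N(\ptil)+2K\lambda)$\;
With probability $\theta$ use $\phat$ for the whole session, and otherwise use $\ptil$\;
Observe the arms $a=(a_1,\dots,a_m)$ and the $N\times m$ table of rewards $X$\;
Multiply each $\rho(\nu)$ by $\exp\big(-\frac14\norm{\phi(\nu[a])-\phi(X)}_2^2\big)$ and renormalize\;
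}
\caption{Barrier-Greedy}\label{alg:barrier}
\end{algorithm}

This section proves the upper bound for $2^m>N$. We may assume that $m=m_0:=\lfloor\log_2N\rfloor+1$, and in particular that $m\le N$. A longer session can be cut into blocks of between $m_0$ and $2m_0-1$ rounds, with one policy per block and only the first $m_0$ rounds of each block used for learning. This at most doubles our bound. Throughout the section, $A\lesssim B$ means $A\le(2N)^{cN}B$ for an absolute constant $c$.

Algorithm~\ref{alg:barrier} uses the following notation. For a tuple of arms $a=(a_1,\dots,a_r)$, possibly with repetitions, $\mu[a]$ is the $N\times r$ matrix whose $k$-th column is column $a_k$ of $\mu$. For an $N\times r$ matrix $x$ with rows $x_1,\dots,x_N$, define the numbers $e_\alpha(x)$ by
\[
G_x(y)=\prod_{i=1}^N(1+y\cdot x_i)=\sum_\alpha e_\alpha(x)\,y^\alpha.
\]
Here $\alpha$ ranges over vectors of $r$ nonnegative integers, $y^\alpha=\prod_ky_k^{\alpha_k}$, and $|\alpha|=\sum_k\alpha_k$. The coefficient $e_\alpha(x)$ vanishes for $|\alpha|>N$ and depends only on the columns in $\supp\alpha$. For $r=m$, let $\phi(x)$ be the vector $(m+1)^{-N}(e_\alpha(x))_\alpha$. It does not depend on the order of the rows, so it can be computed from anonymous feedback. Finally, let $S_k(p,\mu)$ be the $k$-th elementary symmetric polynomial of $u_1(p,\mu),\dots,u_N(p,\mu)$. Thus $S_0=1$ and $S_N=\nsw$.

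The algorithm weights candidate reward matrices by how well they predict $\phi$. Its exploitation policy maximizes the predicted welfare plus a barrier that keeps all arms in play. A small gradient certifies such a policy only if its true welfare is not too small, since a product is flat where several factors vanish. The exploration policy deals with the remaining case by using all of $S_1,\dots,S_N$.

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:phi}
For $x,z\in[0,1]^{N\times m}$, we have $\norm{\phi(x)}_2\le1$ and $\norm{\phi(x)-\phi(z)}_2\le N\max_{i,k}|x_{i,k}-z_{i,k}|$. In each session of Barrier-Greedy, the expectation of $\phi(X)$ given the past and the arms $a$ is $\phi(\mu^*[a])$.
\end{lemma}
\begin{proof}
Expanding $G_x$ gives $(m+1)^N$ terms. The coefficient of each is a product of at most $N$ entries of $x$, taken from distinct rows. Such a product lies in $[0,1]$ and changes by at most $N\max_{i,k}|x_{i,k}-z_{i,k}|$ when $x$ is replaced by $z$. This proves both bounds, even in the $\ell_1$ norm. The policy is fixed within a session, so given $a$, the agents' reward vectors are independent and their means are the rows of $\mu^*[a]$. Hence the expectation of each product factors.
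\end{proof}

A session therefore estimates the coefficients that involve at most $m$ columns. The next lemma shows that these control all other coefficients. It is the only step that uses $2^m>N$.

\begin{lemma}[Stability]\label{lem:stable}
For all $x,z\in[0,1]^{N\times N}$,
\[
\max_\alpha|e_\alpha(x)-e_\alpha(z)|\ \lesssim\ \eta:=\max_{\alpha:\,|\supp\alpha|\le m}|e_\alpha(x)-e_\alpha(z)|.
\]
\end{lemma}
\begin{proof}
Let $b=1/(4N^2)$. For all $\alpha$, of any degree, and all real $k\ge0$, define
\[
\sigma_\alpha=(b/2)^{|\alpha|}\sum_{i=1}^N(x_i^\alpha-z_i^\alpha),\qquad M_k=\max_{\alpha:\,|\supp\alpha|\le k}|\sigma_\alpha|.
\]
The maximum exists because $\sigma_\alpha\to0$ as $|\alpha|\to\infty$. For complex $y$ with $\norm y_\infty\le b$, we have $|y\cdot x_i|\le1/(4N)$, so $|G_x(y)-1|\le e^{1/4}-1<1/2$. The same holds for $z$. Expanding the logarithm of each factor gives, on this polydisc,
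\begin{equation}\label{eq:log}
L(y):=\log G_x(y)-\log G_z(y)=\sum_{\alpha\ne0}\frac{(-1)^{|\alpha|-1}}{|\alpha|}\binom{|\alpha|}{\alpha}\sigma_\alpha\,(2y/b)^\alpha,
\end{equation}
where $\binom{|\alpha|}\alpha$ is the multinomial coefficient.

\medskip\noindent\textbf{From coefficients to power sums:} Suppose that $\norm y_\infty\le b$ and that $y$ vanishes outside a set of $m$ coordinates. Then
\[
|G_x(y)-G_z(y)|\le\eta\big((1-b)^{-N}-1\big)\le\eta/3.
\]
The logarithm is $2$-Lipschitz on the disc of radius $1/2$ around $1$, so $|L(y)|\le\eta$. Cauchy's estimate in these $m$ variables gives $2^{|\alpha|}|\sigma_\alpha|/|\alpha|\le\eta$ for every nonzero $\alpha$ supported on them. Since $\sigma_0=0$, we conclude that $M_m\le\eta$.

\medskip\noindent\textbf{Shrinking the support:} Put $n=2^{m+1}$ and $\gamma=1-\frac1{2m+2}$. We claim that, for every $k$,
\begin{equation}\label{eq:shrink}
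M_k\le n^{m+2}\max\{M_m,M_{\gamma k}\}.
\end{equation}
Let $\alpha$ attain $M_k$, and let $k_0=|\supp\alpha|\le k$. We may assume that $M_k>0$ and $k_0\ge m+1$. Split $\supp\alpha$ into $m+1$ groups, each of size at least $\lfloor k_0/(m+1)\rfloor\ge k_0/(2m+2)$. For a set $A$ of groups, let $\alpha_A$ agree with $\alpha$ on these groups and vanish elsewhere. Consider the $n\times n$ matrix, indexed by sets of groups, with entries
\[
H_{A,B}=\sigma_{\alpha_A+\alpha_{B^c}}.
\]
Each row of $x$ or $z$ contributes a matrix of rank at most one to $H$. Hence $H$ has rank at most $2N<n$, and is singular. Its entries are of three kinds.
\begin{itemize}
\item If $A=B$, the entry is $\sigma_\alpha$.
\item If $B\subsetneq A$, the exponent has the same support as $\alpha$, so $|H_{A,B}|\le M_k=|\sigma_\alpha|$.
\item If $B\not\subseteq A$, the exponent vanishes on a whole group, so $|H_{A,B}|\le M_{\gamma k}$.
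\end{itemize}
Accordingly, write $H=\sigma_\alpha(I+U)+E$, where $U$ is supported on the second kind of entry and $E$ on the third. In the maximum row sum norm, $\norm U\le n-1$ and $\norm E\le nM_{\gamma k}$. A chain of sets of groups has at most $m+1$ strict inclusions, so $U^{m+2}=0$ and
\[
\norm{(I+U)^{-1}}\le\sum_{r=0}^{m+1}(n-1)^r\le n^{m+1}.
\]
A nonzero vector $h$ in the kernel of $H$ satisfies $\sigma_\alpha h=-(I+U)^{-1}Eh$. Thus $|\sigma_\alpha|\le n^{m+2}M_{\gamma k}$, which proves~\eqref{eq:shrink}.

Starting from $k=N$, we reach $k\le1$ after $\lceil(2m+2)\log N\rceil$ applications of~\eqref{eq:shrink}. Hence $M_N\le\exp(O(\log^4(2N)))\,M_m\lesssim\eta$.

\medskip\noindent\textbf{Back to coefficients:} If $\norm y_\infty\le b/(4N)$, then $\norm{2y/b}_1\le1/2$, and~\eqref{eq:log} gives $|L(y)|\le M_N\sum_{r\ge1}2^{-r}=M_N$. Therefore
\[
|G_x(y)-G_z(y)|\le\max\{|G_x(y)|,|G_z(y)|\}\cdot|L(y)|\le2M_N.
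\]
Cauchy's estimate now yields $|e_\alpha(x)-e_\alpha(z)|\le2(16N^3)^NM_N\lesssim\eta$ for all $|\alpha|\le N$.
\end{proof}

Lemma~\ref{lem:stable} concerns matrices with $N$ columns. We apply it to $N$ arms sampled from a policy, so that its constant does not depend on $K$. Fix a session with weights $\rho$, and write $\partial_j$ for $\partial/\partial p_j$. For a policy $p$, define
\begin{gather*}
d(p)=\E_{\nu\sim\rho}\,\E_{a\sim p^{\otimes m}}\norm{\phi(\nu[a])-\phi(\mu^*[a])}_2^2,\\
\delta_j(p)=\max_{k\in[N]}\abs{\partial_jS_k(p,\mu^*)-\partial_j\Sbar_k(p)},\qquad \err(p)=\sum_jp_j\,\delta_j(p)^2.
\end{gather*}
The polynomial $S_k$ is homogeneous of degree $k$ in $p$, so Euler's identity gives $\sum_jp_j\partial_jS_k=kS_k$. Consequently,
\begin{equation}\label{eq:value}
k\abs{S_k(p,\mu^*)-\Sbar_k(p)}\le\sum_jp_j\delta_j(p)\le\sqrt{\err(p)}.
\end{equation}

\begin{lemma}\label{lem:grad}
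For every policy $p$, we have $\err(p)\lesssim d(p)$.
\end{lemma}
\begin{proof}
Let $\mathbf 1_k$ consist of $k$ ones followed by $N-k$ zeros. Then $e_{\mathbf 1_k}(x)$ is the sum of $x_{i_1,1}\cdots x_{i_k,k}$ over all tuples of distinct rows. Hence, for every $\mu$,
\[
(k-1)!\;\partial_jS_k(p,\mu)=\E_{a_2,\dots,a_N\sim p}\big[e_{\mathbf 1_k}(\mu[j,a_2,\dots,a_N])\big],
\]
where the arms are drawn independently. Jensen's inequality and Lemma~\ref{lem:stable} give
\begin{align*}
\err(p)&\le\E_{\nu\sim\rho}\,\E_{a\sim p^{\otimes N}}\max_\alpha\abs{e_\alpha(\nu[a])-e_\alpha(\mu^*[a])}^2\\
&\lesssim(m+1)^{2N}\sum_{J\subseteq[N],\,|J|=m}\E_{\nu\sim\rho}\,\E_{a\sim p^{\otimes N}}\norm{\phi(\nu[a_J])-\phi(\mu^*[a_J])}_2^2,
\end{align*}
where $a_J$ is the subtuple at the positions in $J$. The sum has at most $2^N$ terms, each equal to $d(p)$.
\end{proof}

The last lemma of this subsection is a standard bound for exponential weights. Let $\rho^s$ and $d^s$ denote $\rho$ and $d$ in session $s$, and let $q^s$ be the policy used there. If the horizon ends during a session, we let that session finish for the purpose of the analysis.

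\begin{lemma}\label{lem:est}
We have $\E\sum_sd^s(q^s)\le16NK\log(NT+1)+4$.
\end{lemma}
\begin{proof}
In session $s$, write $Z=\phi(X)$, $f=\phi(\mu^*[a])$, and $g_\nu=\phi(\nu[a])-f$. Define the excess loss
\[
\ell^s(\nu)=\norm{\phi(\nu[a])-Z}_2^2-\norm{f-Z}_2^2=\norm{g_\nu}_2^2-2g_\nu\cdot(Z-f).
\]
Condition on the past and on $a$. By Lemma~\ref{lem:phi}, $\E Z=f$ and $|g_\nu\cdot Z|\le\norm{g_\nu}_2\le2$. Hoeffding's lemma gives
\[
\E\,e^{-\ell^s(\nu)/4}\le e^{-\norm{g_\nu}_2^2/8}\le1-\norm{g_\nu}_2^2/16.
\]
Let $\Phi_s=|\mathcal G|^{-1}\sum_{\nu\in\mathcal G}\exp(-\frac14\sum_{r\le s}\ell^r(\nu))$. Then $\Phi_0=1$ and $\Phi_s/\Phi_{s-1}=\E_{\nu\sim\rho^s}e^{-\ell^s(\nu)/4}$. Using $\log x\le x-1$, we obtain
\[
\E\log(\Phi_s/\Phi_{s-1})\le-\E[d^s(q^s)]/16.
\]
On the other hand, the grid point $\nu^\circ$ nearest to $\mu^*$ satisfies $\E\,\ell^s(\nu^\circ)\le1/T^2$, by Lemma~\ref{lem:phi}. There are at most $T$ sessions, so the final potential satisfies $\E\log\Phi\ge-\log|\mathcal G|-1/4$. Summing over the sessions proves the lemma.
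\end{proof}

\subsection{Analysis of Barrier-Greedy}

We first bound the regret in a session by the prediction error in that session.

\begin{lemma}\label{lem:one}
In every session, with the expectation taken over the choice $q\in\{\ptil,\phat\}$,
\[
\E\big[\nsw(p^*,\mu^*)-\nsw(q,\mu^*)\big]\lesssim K\lambda+\E[\err(q)]/\lambda.
\]
\end{lemma}
\begin{proof}
Let $v_i=u_i(p^*)$, $F^*=\prod_iv_i$, and $B=\Sbar_N(\ptil)+2K\lambda$, so that $\theta=K\lambda/B\le1/2$. Each $\Sbar_k$ is positive, since $\rho$ gives positive weight to the all-ones matrix. Both objectives in the algorithm tend to $-\infty$ at the boundary of the simplex. So $\ptil$ and $\phat$ exist, are interior, and satisfy the Lagrange conditions, whose multipliers are given by Euler's identity.

\medskip\noindent\textbf{The exploration policy:} For every arm $j$,
\[
\sum_{k=1}^N\frac{\partial_j\Sbar_k(\phat)}{\Sbar_k(\phat)}+\frac1{K\phat_j}=\frac{N(N+1)}2+1\le2N^2.
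\]
All terms are nonnegative, so $\partial_j\Sbar_k(\phat)\le2N^2\Sbar_k(\phat)$ and $\phat_j\ge1/(2N^2K)$. Let $\delta=\max_j\delta_j(\phat)$. Then $\delta\le\sqrt{2N^2K\err(\phat)}$. Writing $S_k$ for $S_k(\phat,\mu^*)$ and using~\eqref{eq:value}, we get
\[
\partial_jS_k\le2N^2(S_k+\delta)+\delta\le3N^2(S_k+\delta).
\]
Let $v_{(k)}$ be the $k$-th largest of the $v_i$. Any set of $k-1$ agents omits an agent with $v_i\ge v_{(k)}$. Therefore
\[
v_{(k)}S_{k-1}\le\sum_{A\subseteq[N],\,|A|=k-1}\Big(\prod_{i\in A}u_i(\phat)\Big)\sum_{i\notin A}v_i=\sum_jp^*_j\,\partial_jS_k\le3N^2(S_k+\delta).
\]
Since $S_0=1$ and $v_{(k)}\le1$, induction gives $v_{(1)}\cdots v_{(k)}\le(3N^2)^k(S_k+k\delta)$. Taking $k=N$ and using~\eqref{eq:value} again, we have $F^*\lesssim\Sbar_N(\phat)+\delta$.

Now let $p'=(\phat+\ptil)/2$. Since $p'\ge\phat/2$ coordinatewise, $\Sbar_N(\phat)\le2^N\Sbar_N(p')$. Since $p'\ge\ptil/2$, the optimality of $\ptil$ gives $\Sbar_N(p')\le\Sbar_N(\ptil)+K\lambda\log2\le B$. Finally, $\sqrt{K\err(\phat)}\le B+K\err(\phat)/B$, and $K/B=\theta/\lambda$. Altogether,
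\begin{equation}\label{eq:opt}
F^*\lesssim B+\theta\err(\phat)/\lambda.
\end{equation}

\medskip\noindent\textbf{The exploitation policy:} For every arm $j$,
\[
\partial_j\Sbar_N(\ptil)+\lambda/\ptil_j=N\Sbar_N(\ptil)+K\lambda.
\]
Let $F=\nsw(\ptil,\mu^*)$ and $\xi=2K\lambda+\err(\ptil)/\lambda$. The AM--GM inequality and~\eqref{eq:value} give
\begin{equation}\label{eq:amgm}
\delta_j(\ptil)\le\frac\lambda{\ptil_j}+\frac{\err(\ptil)}{4\lambda},\qquad N\abs{F-\Sbar_N(\ptil)}\le\lambda+\frac{\err(\ptil)}{4\lambda}.
\end{equation}
Hence $\partial_jS_N(\ptil,\mu^*)\le NF+\xi$ for every $j$.

Suppose first that $F>\xi$. Averaging the last inequality over $j\sim p^*$, we find
\[
\frac\xi F\ge\sum_i\Big(\frac{v_i}{u_i(\ptil)}-1\Big)\ge\log\frac{F^*}F.
\]
Thus $F^*-F\le F(e^{\xi/F}-1)\le2\xi$. If instead $F\le\xi$, then~\eqref{eq:amgm} gives $B\le3\xi$, and we can apply~\eqref{eq:opt}. In both cases,
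\[
F^*-F\lesssim\xi+\theta\err(\phat)/\lambda.
\]

\medskip\noindent\textbf{Combining the two:} The expected regret is at most $(F^*-F)+\theta F^*$. By~\eqref{eq:opt} and $\theta B=K\lambda$, this is $\lesssim K\lambda+(\err(\ptil)+\theta\err(\phat))/\lambda$. The lemma follows because $1-\theta\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:main}
If $2^m>N$, then on every instance Barrier-Greedy has expected regret
\[
\E[R^T]\le(2N)^{O(N)}\,K\sqrt{T\log T}.
\]
\end{theorem}
\begin{proof}
There are at most $T$ sessions or blocks, each with fewer than $2N$ rounds. Lemmas~\ref{lem:one}, \ref{lem:grad}, and~\ref{lem:est} give
\[
\E[R^T]\lesssim K\lambda T+\frac1\lambda\,\E\sum_sd^s(q^s)\lesssim K\lambda T+\frac{K\log T}\lambda=2K\sqrt{T\log T}.\qedhere
\]
\end{proof}

The regret for the geometric mean $\nsw^{1/N}$, the objective of~\cite{ZVL24}, is then sublinear as well. It is at most $T^{1-1/N}(R^T)^{1/N}$, by concavity and the inequality $x^{1/N}-y^{1/N}\le(x-y)^{1/N}$ for $x\ge y\ge0$.

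\section{Chebyshev-Exp3}\label{sec:cheb}

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{$K$, $T$, $m$, and the polynomial $w(u)=\sum_{k=0}^{m-1}w_ku^k$ of Lemma~\ref{lem:w}}
$W\gets\sum_k|w_k|$\;
Start Exp3.P on $K$ arms for $\lceil T/m\rceil$ steps, with failure probability $1/T$\;
\For{each session}{
Use the current distribution of Exp3.P as the policy in all $m$ rounds\;
Observe the arms $a_1,\dots,a_m$ and the rewards $X_1,\dots,X_m$ of the first pseudonym\;
$\widehat w\gets\sum_{k=0}^{m-1}w_k\,X_1X_2\cdots X_k$\;
Report $a_m$ to Exp3.P as its draw, with reward $(\widehat wX_m+W)/(2W)$\;
}
\caption{Chebyshev-Exp3}\label{alg:cheb}
\end{algorithm}

We now allow any $m$ and $N$. The gradient of $\log\nsw$ weights the reward of agent $i$ by $1/u_i(p)$. A short session cannot estimate this weight without bias, but its first $m-1$ rounds do give an unbiased estimate of any polynomial of degree $m-1$ in $u_i(p)$. Algorithm~\ref{alg:cheb} weights the last reward of the session by such an estimate and passes the result to an adversarial bandit algorithm. The work lies in choosing the polynomial. The equality cases in the next lemma will give the matching lower bound.

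\begin{lemma}\label{lem:w}
There is a polynomial $w$ of degree $m-1$ such that
\begin{equation}\label{eq:w}
\frac v{u+\eps_m}\le1+w(u)(v-u)\qquad\text{for all }u,v\in[0,1].
\end{equation}
The absolute values of its coefficients sum to $2^{O(m)}$. Moreover, let $v_\ell=1$ for even $\ell$ and $v_\ell=0$ for odd $\ell$. There are points $0=x_0<x_1<\dots<x_m\le1$, with $x_\ell\ne v_\ell$, such that equality holds at each pair $(x_\ell,v_\ell)$.
\end{lemma}
\begin{proof}
Let $\omega=\pi/(m+2)$. Let $\kappa=1$ for even $m$ and $\kappa=\cos\omega$ for odd $m$. By~\eqref{eq:eps}, $\eps:=\eps_m=(1-\cos\omega)/(\kappa+\cos\omega)$. Let $\mathsf T_n$ be the Chebyshev polynomial, defined by $\mathsf T_n(\cos t)=\cos nt$, and put
\[
c(u)=\cos\omega-(\kappa+\cos\omega)u,\qquad P(u)=\frac{1-\mathsf T_{m+2}(c(u))}2.
\]
We have $c(-\eps)=1$ and $c(0)=\cos\omega$. Also $c(1)=-\kappa$, which equals $\cos((m+2)\omega)$ for even $m$ and $\cos((m+1)\omega)$ for odd $m$. Hence $P(-\eps)=P(1)=0$, $P(0)=1$, and $0\le P\le1$ on $[0,1]$. It follows that
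\[
w(u)=\frac1u\left(1-\frac{\eps P(u)}{(u+\eps)(1-u)}\right)
\]
is a polynomial of degree $m-1$. It satisfies
\begin{equation}\label{eq:identity}
1+w(u)(v-u)-\frac v{u+\eps}=\frac\eps{u+\eps}\left((1-v)\,\frac{P(u)}{1-u}+v\,\frac{1-P(u)}u\right).
\end{equation}
Indeed, both sides are affine in $v$, and they agree at $v=0$ and $v=1$ by substitution. The two quotients in the parentheses are polynomials that are nonnegative on $[0,1]$. This proves~\eqref{eq:w}.

Define $x_\ell$ by $c(x_\ell)=\cos((\ell+1)\omega)$ for $0\le\ell\le m$. These points increase from $x_0=0$ to $x_m=2\cos\omega/(\kappa+\cos\omega)$, which is $1$ for odd $m$ and less than $1$ for even $m$. In particular, $x_\ell\ne v_\ell$. The values $c(x_\ell)$ are the critical points of $\mathsf T_{m+2}$. So $1-P$ has a double zero at $x_\ell$ for even $\ell$, and $P$ has a double zero there for odd $\ell$. Thus~\eqref{eq:identity} vanishes at $(x_\ell,v_\ell)$, even when $x_\ell\in\{0,1\}$.

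Finally, taking $v=1$ and $v=0$ in~\eqref{eq:w} gives $-1/(1-u)\le w(u)\le1/u$, so $|w|\le4$ on $[1/4,3/4]$. Interpolate $w$ at $m+1$ equally spaced points of this interval. The absolute coefficients of the $\ell$-th Lagrange polynomial sum to at most $(4m)^m/(\ell!\,(m-\ell)!)$. Hence those of $w$ sum to at most $4(8m)^m/m!\le4(8e)^m$.
\end{proof}

For $m=1$ the lemma gives $w\equiv1$, so the algorithm is utilitarian. We use the following guarantee for Exp3.P~\cite{ACFS02}; see~\cite[Theorem~3.2]{BC12}. Suppose that it is tuned for $n$ steps and failure probability $\delta$, and that an adaptive adversary chooses rewards in $[0,1]$. With probability at least $1-\delta$, its total reward is within $O(\sqrt{nK\log(K/\delta)})$ of that of the best arm.

\begin{theorem}\label{thm:cheb}
For all $m$, $N$, and $K$, and on every instance, Chebyshev-Exp3 satisfies
\[
\E[V^T_{\eps_m}]\le2^{O(m)}\sqrt{KT\log(KT)}.
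\]
Given $w$, it performs $O(K+m)$ arithmetic operations per session.
\end{theorem}
\begin{proof}
Let $n=\lceil T/m\rceil$. We let the last session finish, which changes the violation by at most $m/\eps_m=O(m^3)$. Consider session $s$, with policy $q^s$, and let $i$ be the agent behind the first pseudonym. Before the last round, draw a potential reward $X'_j$ of this agent for every arm $j$, and set $Y^s_j=\widehat wX'_j\in[-W,W]$. These values are fixed before the last arm $a_m^s$ is drawn from $q^s$. They therefore define an adaptive adversary, and with probability at least $1-1/T$,
\[
\max_j\sum_s\big(Y^s_j-Y^s_{a^s_m}\big)=O\big(W\sqrt{nK\log(KT)}\big).
\]
Given the earlier sessions, $i$ is uniform. Given $i$ as well, $X_1,\dots,X_{m-1}$ are independent with mean $u_i(q^s)$, so $\widehat w$ has mean $w(u_i(q^s))$ and is independent of the last round. The conditional mean of $Y^s_j-Y^s_{a^s_m}$ given the earlier sessions is thus
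\[
g^s_j=\frac1N\sum_{i=1}^Nw(u_i(q^s))\big(\mu^*_{i,j}-u_i(q^s)\big).
\]
Azuma's inequality and a union bound over the arms show that $\max_j\sum_sg^s_j=O(W\sqrt{nK\log(KT)})$ with probability at least $1-2/T$.

By~\eqref{eq:w}, every policy $q$ satisfies $\pf_{\eps_m}(q^s,q)-1\le\sum_jq_jg^s_j$. Each session has $m$ rounds, so on the above event the violation is $O(mW\sqrt{nK\log(KT)})$. The violation never exceeds $T/\eps_m$, so the complementary event contributes at most $2/\eps_m=O(m^2)$ to its expectation. The theorem follows from $W=2^{O(m)}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The $\Omega(\sqrt{KT})$ lower bound for permanent identities~\cite{ACFS02,HMS21} continues to hold here, because an algorithm that knows the identities can shuffle the reports itself. We now prove the lower bounds that are caused by anonymity.

Call two instances with deterministic rewards \emph{$m$-equivalent} if, on every set of at most $m$ arms, their reward matrices have the same multiset of rows.

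\begin{lemma}\label{lem:equiv}
The policies chosen by an algorithm have the same joint distribution on $m$-equivalent instances.
\end{lemma}
\begin{proof}
Fix the internal randomness of the algorithm and the earlier sessions. The probability of seeing arms $a$ and table $X$ in the next session is a product of two factors. The first is the product of the probabilities that the algorithm assigns to the arms $a_k$ along this transcript, and it does not depend on the instance. The second is the probability that a random ordering of the rows of $\mu^*[a]$ equals $X$, and it depends only on their multiset. The lemma follows by induction over the sessions.
\end{proof}

\subsection{The Threshold on the Session Length}

\begin{theorem}\label{thm:linear}
Let $N\ge2^m$ and $K>m$. There are two instances with deterministic rewards and a constant $c_m>0$ such that, for every algorithm and every $T$, we have $\E[R^T]\ge c_mT$ on one of them. The regret for the geometric mean is also linear, with a constant depending on $m$ and $N$.
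\end{theorem}
\begin{proof}
Index $2^m$ of the agents by $y\in\{0,1\}^m$. Any other agent receives $1$ from every arm and does not affect the welfare. Agent $y$ receives $y_j$ from arm $j\le m$ and $0$ from arms $j>m+1$. Let $b_0=2^{-m-2}$ and $b_1=2^{-m-1}$. In the first instance, arm $m+1$ gives agent $y$ the reward $b_0$ if $|y|$ is even and $b_1$ if $|y|$ is odd. In the second instance, $b_0$ and $b_1$ are exchanged.

A set of at most $m$ arms misses some $j\le m+1$. If $j=m+1$, the instances agree on that set. Otherwise, flipping $y_j$ matches their rows. So the instances are $m$-equivalent.

Suppose that a policy $p$ is optimal in both. The optimal welfare is positive, and in either instance the first-order conditions read
\[
\sum_y\frac{\mu^*_{y,j}}{u_y(p)}\le2^m,\qquad\text{with equality if }p_j>0.
\]
The agent $y=0$ forces $\tau:=p_{m+1}>0$. For $j\le m$, the agent indexed by the $j$-th unit vector satisfies $2^{-m}\le u_y(p)\le p_j+b_1$, so $p_j>0$. In particular, equality holds for arm $1$ in both instances. Subtract the two equalities, write $p\cdot y=\sum_{j\le m}p_jy_j$, and use $1/u=\int_0^\infty e^{-su}\,ds$. This gives
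\begin{align*}
0&=\sum_{y:\,y_1=1}(-1)^{|y|}\left(\frac1{p\cdot y+\tau b_0}-\frac1{p\cdot y+\tau b_1}\right)\\
&=-\int_0^\infty e^{-sp_1}\big(e^{-s\tau b_0}-e^{-s\tau b_1}\big)\prod_{j=2}^m\big(1-e^{-sp_j}\big)\,ds<0,
\end{align*}
a contradiction.

The sum of the one-round regrets of a policy in the two instances is therefore a positive continuous function on $\Delta^K$. Its minimum, which we call $2c_m$, depends only on $m$, since moving probability from the worthless arms to the first $m+1$ arms cannot hurt. By Lemma~\ref{lem:equiv}, the two expected regrets add up to at least $2c_mT$. The geometric mean has the same maximizers, so the same argument applies to it.
\end{proof}

\subsection{The Optimal Slack}

To match Theorem~\ref{thm:cheb}, we construct $K$ equivalent instances, each with a different special arm. Fix integers $1\le k_0<\dots<k_m\le K-1$, put $y_\ell=k_\ell/K$, and let $v_\ell$ be as in Lemma~\ref{lem:w}. Define a probability vector $\pi$ by
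\[
\pi_\ell\ \propto\ \frac{\beta_\ell}{|v_\ell-y_\ell|},\qquad\text{where }\beta_\ell=\prod_{r\ne\ell}\frac1{|y_\ell-y_r|}.
\]
The sign of $v_\ell-y_\ell$ is $(-1)^\ell$, and the $m$-th divided difference of a polynomial of degree less than $m$ is zero. Hence
\begin{equation}\label{eq:annihilate}
\sum_{\ell=0}^m\pi_\ell\,(v_\ell-y_\ell)\,g(y_\ell)=0\qquad\text{for every polynomial $g$ of degree less than }m.
\end{equation}

In instance $I_j$, each agent receives $1$ from the arms she \emph{approves} and $0$ from the others. A fraction $\pi_\ell$ of the agents have type $\ell$ and approve exactly $k_\ell$ arms. For even $\ell$, they are spread evenly over all sets of $k_\ell$ arms that contain $j$. For odd $\ell$, they are spread evenly over all such sets that avoid $j$. These proportions are rational, so a finite $N$ realizes them.

\begin{lemma}\label{lem:hidden}
The instances $I_1,\dots,I_K$ are $m$-equivalent. Consequently, for every algorithm and every $T$, there is an arm $j$ such that $\E[\pbar_j]\le1/K$ on $I_j$.
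\end{lemma}
\begin{proof}
Let $Q$ be a set of $r+1\le m$ arms, and write $(k)_r=k(k-1)\cdots(k-r+1)$. In $I_j$, the fraction of type $\ell$ agents who approve all of $Q$ is
\[
v_\ell\,\frac{(k_\ell-1)_r}{(K-1)_r}\quad\text{if }j\in Q,\qquad\qquad\frac{(k_\ell-v_\ell)_{r+1}}{(K-1)_{r+1}}\quad\text{if }j\notin Q.
\]
For either value of $v_\ell$, the first expression minus the second equals
\[
(v_\ell-y_\ell)\cdot\frac{K\,(Ky_\ell-1)_r}{(K-1)_{r+1}}.
\]
By~\eqref{eq:annihilate}, this averages to zero over the types. So the number of agents who approve all of $Q$ does not depend on $j$. By inclusion--exclusion, these numbers determine the multiset of rows on any set of at most $m$ arms. The second claim follows from Lemma~\ref{lem:equiv} and $\sum_j\pbar_j=1$.
\end{proof}

\begin{theorem}\label{thm:slack}
For every $m$ and every $0<\eps<\eps_m$, there are $N$, $K$, and $c>0$ such that, for every algorithm and every $T$, some instance with deterministic $0$--$1$ rewards has $\E[V^T_\eps]\ge cT$. On that instance, the average policy also satisfies $\E[\max_q\pf_\eps(\pbar,q)]\ge1+c$.
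\end{theorem}
\begin{proof}
Take the arm $j$ from Lemma~\ref{lem:hidden}, and let $q$ put all its probability on $j$. For even $\ell$, the mean of $u_i(\pbar)$ over the agents of type $\ell$ is
\[
\pbar_j+(1-\pbar_j)\frac{k_\ell-1}{K-1}\le\pbar_j+y_\ell.
\]
Jensen's inequality, applied over these agents and over the randomness of $\pbar$, gives
\begin{equation}\label{eq:pflower}
\E[\pf_\eps(\pbar,q)]\ge\sum_\ell\frac{\pi_\ell v_\ell}{y_\ell+1/K+\eps}.
\end{equation}
Now let $K\to\infty$, choosing the $k_\ell$ so that $y_\ell$ tends to the point $x_\ell$ of Lemma~\ref{lem:w}. These points are distinct and satisfy $x_\ell\ne v_\ell$. Hence $\pi$ converges to a positive probability vector $\pi^\circ$, for which~\eqref{eq:annihilate} holds at the points $x_\ell$. The equality cases of Lemma~\ref{lem:w} yield
\[
\sum_\ell\frac{\pi^\circ_\ell v_\ell}{x_\ell+\eps_m}=1+\sum_\ell\pi^\circ_\ell\,(v_\ell-x_\ell)\,w(x_\ell)=1.
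\]
Since $\eps<\eps_m$, the right side of~\eqref{eq:pflower} has a limit greater than $1$. Fix $K$ for which it equals $1+c$ with $c>0$. This proves the second claim, and the first follows from $\pf_\eps(\pbar,q)\le1+V_\eps^T/T$.
\end{proof}

The core is a weaker requirement than proportional fairness, but it also forces an error of order $1/m^2$.

\begin{proposition}\label{prop:core}
Let $K=2hm^2+2$ for an integer $h\ge1$. There is an $N$ such that, for every algorithm and every $T$, the following holds on some instance. At least a $1/(15m^2)$ fraction of the agents receive $1$ from a common arm, yet each of them has $\E[u_i(\pbar)]\le1/K$.
\end{proposition}
\begin{proof}
Take $k_\ell=1+h\ell^2$. The agents of type $0$ approve only the special arm, so by Lemma~\ref{lem:hidden} it suffices to bound $\pi_0$. For $\ell\ge1$, we have $\ell^2/(4m^2)\le y_\ell\le1/2$, and hence $|v_\ell-y_\ell|\ge\ell^2/(4m^2)$. Also,
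\[
\frac{\beta_\ell}{\beta_0}=\frac{2\,(m!)^2}{(m-\ell)!\,(m+\ell)!}\le2.
\]
Thus $1/\pi_0\le1+8m^2\sum_{\ell\ge1}\ell^{-2}\le15m^2$.
\end{proof}

\subsection{Egalitarian Welfare}

With permanent identities, entrywise upper confidence bounds give $\widetilde O(\sqrt T)$ regret for every monotone Lipschitz welfare function, by the usual argument. This fails under anonymity, so Theorem~\ref{thm:main} rests on more than the Lipschitz continuity of the Nash social welfare.

\begin{proposition}\label{prop:egal}
Fix $N\ge2$ and $m\ge1$, and let $K=2$. If regret is measured with $\min_iu_i(p)$ in place of $\nsw(p,\mu^*)$, then every algorithm has worst-case expected regret $\Omega(T^{1-1/(2N)})$, with a constant depending on $N$ and $m$.
\end{proposition}
\begin{proof}
For $b\in\{0,1\}$ and $i\in[N]$, let $z^b_i=\cos((2i+b)\pi/N)$. The average of a trigonometric polynomial of degree less than $N$ over $N$ equally spaced angles is its constant term. So $z^0$ and $z^1$ have the same power sums of degree less than $N$. Every symmetric polynomial of degree less than $N$ therefore takes the same value at both.

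Let $0<\delta\le1/4$. In instance $b$, arm $1$ gives agent $i$ a Bernoulli reward with mean $1/2-\delta z^b_i$. In both instances, arm $2$ gives everyone the fixed reward $1/2-\delta(1+\cos(\pi/N))/2$. With $g=\delta(1-\cos(\pi/N))/2$, the regret is $gT\pbar_1$ in instance $0$ and $gT(1-\pbar_1)$ in instance $1$.

Give the algorithm, in each session, a full $N\times m$ table of draws from arm $1$ with shuffled rows. This can only help it. The probability of each table is at least $4^{-Nm}$ and is a symmetric polynomial in the means. Its expansions in $\delta$ in the two instances agree below degree $N$. The Kullback--Leibler divergence per session, which is at most the $\chi^2$ divergence, is thus $O(\delta^{2N})$. Take $\delta=cT^{-1/(2N)}$ for a small enough $c>0$. By Pinsker's inequality, the two histories have total variation distance at most $1/2$, and the two expected regrets add up to at least $gT/2$.
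\end{proof}

\section{Discussion}
A principal can learn the Nash optimal policy of $N$ agents if she can link $\lfloor\log_2N\rfloor+1$ consecutive responses, and with enough arms no fewer will do. For arbitrary populations, shorter links still guarantee proportional fairness up to the exact slack $\eps_m$. Several questions remain.

\emph{Computation.} Barrier-Greedy maintains weights on a grid of exponential size. We do not know an algorithm with $\widetilde O(\sqrt T)$ regret at the threshold whose running time is polynomial in $N$, $K$, and $T$.

\emph{Dependence on $N$ and $K$.} Theorem~\ref{thm:main} exceeds the lower bound by a factor of $(2N)^{O(N)}\sqrt{K\log T}$. The rank argument in Lemma~\ref{lem:stable} loses only a quasi-polynomial factor in $N$. The exponential losses come from handling the coefficients $e_\alpha$ and from the exploration policy. We do not know whether anonymity makes them necessary.

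\emph{The core.} For arbitrary populations, our results place the best long-run additive error for the core between $1/(15m^2)$ and $\eps_m$. Its exact value is open. So is the smallest population for which a slack close to $\eps_m$ is unavoidable, since our construction uses very many agents.

\emph{Privacy.} Changing pseudonyms is a restriction on feedback and is not a formal privacy guarantee. Above the threshold, our algorithm succeeds precisely because short fragments determine how the agents' preferences fit together. It would be useful to know what can be achieved when the fragments must also be differentially private.

\end{document}
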